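# Repair of causal diagrams with overlooked and reversed edges, using an optimal number of independence tests

Claude

*Autonomous unpublished manuscript*

This paper strengthens the oracle guarantee of Oates, Kasza, Simpson and Forbes for vetting an expert's causal diagram (Proposition 3 in the corrected supplement to (1)). Their guarantee excludes wrongly directed edges, needs an extra graphical assumption, and gives no bound on the number of conditional independence tests.

We treat an arbitrary expert DAG on $p$ variables. It may overlook an unknown number $m$ of edges, reverse at most $r$ edges, and contain any number of spurious edges. Given $r$, our algorithm SWEEP-VET recovers the true Markov equivalence class using

$$O\Big(p^2\exp\big(\pi\sqrt{2k/3}\big)\Big)\ \text{tests},\qquad k=m+r,$$

with no restriction on degrees or clique sizes (Proposition 3). This is optimal up to a constant factor whenever $k\ge1$ and $p\ge C\sqrt k\log(2k)$, for an absolute constant $C$ (Proposition 4).

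Sec. 1 compares these bounds with earlier work. Sec. 2 fixes notation, Sec. 3 describes the algorithm and Sec. 4 proves both bounds. Sec. 5 gives an example on which the original guarantee needs correction. Sec. 6 discusses limitations and Sec. 7 gives pseudo-code.

## 1. EFFICIENCY CONSIDERATIONS

A nearly correct diagram ought to be cheap to repair. The PC-VET algorithm of (1), a restriction of the PC algorithm (2), does not have this property. If the true DAG is complete and the expert overlooks one edge, PC-VET tries all $2^{p-2}$ conditioning sets for that pair. For reversed edges, the authors of (1) suggest that the structure may have to be learned from scratch.

General bounds for structure learning depend on the true graph rather than on the quality of the expert. MARVEL (3) uses $O(p^2+p\Delta^22^\Delta)$ tests, where $\Delta$ is the largest in-degree. GAS (4) uses $p^{O(s)}$ tests, where $s$ is the size of the largest undirected clique in the essential graph. Without a promise about the expert, even checking a proposed equivalence class takes $2^{\Omega(s)}$ tests (4,5). All of these bounds are exponential in the example above, where SWEEP-VET with $r=0$ uses $O(p^2)$ tests.

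Some recent methods remain consistent under wrong advice (6,7), and advice has also been used to save interventions (8). To our knowledge, none of this work bounds the number of independence tests in terms of the expert's errors.

The closest algorithmic result is that of Grüttemeier, Komusiewicz and Morawietz (9). Given a table of parent scores, they optimise over orderings within a prescribed number of inversions of an initial ordering, in time subexponential in that number. Our parameter can be far smaller. For even $p$, the path $p/2+1\to\dots\to p\to1\to\dots\to p/2$ has one edge that disagrees with the natural ordering, yet its only topological ordering has $p^2/4$ inversions.

We use three existing ideas. Recursive elimination of variables by tests inside a Markov blanket comes from (3). Counting nearly ordered cuts by integer partitions is due to Fomin and Pilipczuk (10), who worked with tournaments. Complete DAGs with one edge deleted are the hard instances of (4,5). Our main structural step is Lemma 2: in any DAG, a variable that cannot be eliminated is exposed by a test at a *complete* cut of its blanket. Every inversion across such a cut is an error of the expert.

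## 2. NOTATION AND CAUSAL DIAGRAMS

Let $G=(V,E)$ be the true DAG on $p\ge2$ causally sufficient observed variables, and let $G_0=(V,E_0)$ be the expert's DAG. As in (1), we assume throughout that the distribution is Markov (A1) and faithful (A2) to $G$, and that an oracle answers conditional independence tests.

The cases considered in (1) are:

- (C1) $E\subseteq E_0$;
- (C2) $E\not\subseteq E_0$, but $G_0\cup G$ is acyclic;
- (C3) $G_0\cup G$ contains a directed cycle.

The *vetting equivalence class* of a DAG containing $G_0$ consists of the Markov equivalent DAGs that also contain $G_0$. The guarantee in (1) is recovery of the vetting equivalence class of $G_0\cup G$, in cases (C1) and (C2), under the following assumption.

(A3) There are no edges $z\to y$ in $E_0\setminus E$ and $x\to y$ in $E\setminus E_0$ with $x,z$ non-adjacent in $G_0$.

An edge of $G$ is *overlooked* if its endpoints are non-adjacent in $G_0$, and *reversed* if $G_0$ contains the opposite edge. Let $m$ be the number of overlooked edges, let $r\le|E_0|$ be a known upper bound on the number of reversed edges, and put $k=m+r\le\binom p2$. In cases (C1) and (C2) we may take $r=0$.

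Number the vertices $1,\dots,p$ in a topological ordering of $G_0$. The words "larger" and "max" refer to this numbering. An edge $x\to y$ of $G$ is *backward* if $x>y$. Each backward edge is overlooked or reversed, so their number $\beta$ satisfies $\beta\le k$. For the proofs only, fix a topological ordering $\prec$ of $G$. The *last* vertex of a set is its final vertex under $\prec$. Adjacency refers to $G$ unless stated otherwise.

We write $T+x$ and $T-x$ for adding and removing an element. For distinct $a,b\in T$, let $I(a,b;T)$ be the statement $X_a\perp X_b\mid X_{T\setminus\{a,b\}}$. For $v\in W\subseteq V$, let $\mathrm{Fa}_W(v)$ consist of $v$ and its parents in the induced subgraph $G[W]$, and let

$$N_W(v)=\{v\}\cup\{a\in W-v: I(a,v;W)\text{ is false}\}.$$

Call $W$ *intact* if the distribution of $X_W$ is Markov and faithful to $G[W]$. For disjoint sets $U,D$ and a non-empty set $B$, define

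$$\operatorname{inv}(U,D)=|\{(x,y)\in U\times D:x>y\}|,$$

$$\mathcal U(B,t)=\{U\subseteq B:\max B\in U,\ \operatorname{inv}(U,B\setminus U)\le t\}.$$

We use the following standard facts (11,12).

(F1) Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures.

(F2) The parents of a vertex d-separate it from its other non-descendants. Its Markov blanket (parents, children and other parents of children) d-separates it from all remaining vertices. For intact $W$, the set $N_W(v)-v$ is the blanket of $v$ in $G[W]$.

(F3) D-separation satisfies decomposition and weak union. Within an ancestral set, it is unchanged by passing to the induced subgraph.

(F4) If $I(a,b;T)$ holds and $x\notin T$ is a parent of a vertex of $T$, then $I(a,b;T+x)$ holds. This follows from the moralisation criterion, since the ancestral set is unchanged and the separator grows.

## 3. STRUCTURE LEARNING AND VETTING BY SWEEPS

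SWEEP-VET consists of *runs*, each with an integer budget $\kappa\ge0$. A run starts with $W=V$, an edgeless graph $H$, an empty record of independences, and no *marked* sets. Every independence found during the run is recorded. To *probe* $(U,b)$ is to test $I(a,b;U)$ for every $a\in U-b$.

The run passes through levels $J=0,\dots,\kappa$ and makes two *sweeps* at each level. A sweep examines the vertices of $W$ in decreasing order. The examination of $v$ has the five steps below. A rejection ends the examination and leaves $v$ in $W$.

**I.** Compute $N=N_W(v)$. Let $u_0>\dots>u_j=v$ be the elements of $N$ that are at least $v$, and put $B_i=\{x\in N:x\le u_i\}$. Reject if $j>J$. In the remaining steps, $v$ is *refuted* if the record contains some $I(a,b;T)$ with $a,b\in N$ and $v\in T$.

**II.** For each $i\le j$, each $U\in\mathcal U(B_i,\lfloor\kappa/2\rfloor)$ and each $b$ among the $\kappa+1$ largest elements of $U$, probe $(U,b)$. Reject if $v$ is refuted.

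**III.** For each $i\le j$ and each $U\in\mathcal U(B_i,\kappa-i)$ containing $v$, probe $(U,v)$. Reject if $v$ is refuted.

**IV.** For $i=0,\dots,j$ in turn, *scan* and mark $B_i$ unless it is already marked, and then reject if $v$ is refuted. A scan of $B$ that follows $n$ earlier scans in the run uses

$$\delta_n=\max\{0,\lfloor n/2\rfloor-2p\}.$$

It probes $(U,b)$ for each $U\in\mathcal U(B,\kappa-\delta_n)$ and each $b$ among the $\kappa+1-\operatorname{inv}(U,B\setminus U)$ largest elements of $U$.

**V.** Accept $v$: give it the parents $N-v$ in $H$ and delete it from $W$. Unmark every marked set $B$ containing $v$. For each such set with $B\subseteq N$ and $v\ne\max B$, mark $B-v$.

An examination is *long* if it reaches Step III. The run fails as soon as a $(2p+1)$th examination becomes long, or if $W$ is non-empty after level $\kappa$. Otherwise it returns $H$, which is acyclic by construction.

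Write $m(H)$ for the number of pairs adjacent in $H$ but not in $G_0$. SWEEP-VET performs runs with $\kappa=0,1,4,9,\dots$ and outputs the first returned graph with $m(H)+r\le\kappa$.

Steps III and IV search for evidence against eliminating $v$. Step II, the marks and the reductions in budget keep the total cost within a constant factor of the optimum.

## 4. THEORETICAL PROPERTIES

Let $\gamma=\pi\sqrt{2/3}$, let $q(h)$ be the number of partitions of the integer $h$, with $q(0)=1$, and put

$$F_s(\kappa)=\sum_{h=0}^{\kappa}q(h)(\kappa+1-h)^s .$$

The Hardy–Ramanujan formula (13) gives $q(h)=\Theta(e^{\gamma\sqrt h}/(h+1))$. All implied constants below are absolute. The encoding in our first lemma is essentially that of (10).

**Lemma 1.** (Counting cuts). At most $q(h)$ sets $U\subseteq B$ contain $\max B$ and have $\operatorname{inv}(U,B\setminus U)=h$. For $s=0,1,2$,

$$F_s(\kappa)=\Theta\big((\kappa+1)^{(s-1)/2}e^{\gamma\sqrt\kappa}\big).$$

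*Proof:* List $B\setminus U$ as $y_1>y_2>\cdots$, and let $\lambda_i$ count the elements of $U$ larger than $y_i$. Then $1\le\lambda_1\le\lambda_2\le\cdots$ is a partition of $h$. It determines $U$, because exactly $\lambda_i+i-1$ elements of $B$ exceed $y_i$.

For the estimate we may assume that $\kappa$ is large. The terms with $h<\kappa/2$ total at most $\kappa^{O(1)}e^{\gamma\sqrt{\kappa/2}}$. Since $\sqrt{\kappa-t}\le\sqrt\kappa-t/(2\sqrt\kappa)$, the others total

$$O\Big(\kappa^{-1}e^{\gamma\sqrt\kappa}\sum_{t\ge0}(t+1)^se^{-\gamma t/(2\sqrt\kappa)}\Big)=O\big(\kappa^{(s-1)/2}e^{\gamma\sqrt\kappa}\big).$$

The terms with $h\ge\kappa-\sqrt\kappa$ have $\sqrt h\ge\sqrt\kappa-1$ and give the matching lower bound. ∎

**Definition.** (Cut of a vertex). Let $W$ be intact, $v\in W$ and $N=N_W(v)$. Starting from $N$, repeatedly delete the last vertex, as long as it differs from $v$ and all other remaining vertices are its parents. Let $U$ be the set that remains and put $D=N\setminus U$. We call $(U,D)$ the *cut* of $v$. The vertex $v$ is *eliminable* if $U=\mathrm{Fa}_W(v)$.

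Every sink of $G[W]$ is eliminable. In general $v\in U$, and $D$ is a final segment of $N$ under $\prec$. Each $d\in D$ is a child of $v$, so all its parents in $W$ lie in $N$. Hence

$$\mathrm{Fa}_W(d)=\{x\in N:x\preceq d\}\qquad(d\in D).\tag{$*$}$$

In particular, each $d\in D$ is adjacent to every other vertex of $N$, and every vertex of $U$ is a parent of every vertex of $D$. Thus $\operatorname{inv}(U,D)$ is the number of backward edges from $U$ to $D$.

**Definition.** (Obstruction). A set $U$ is *defective* if its last vertex $c$ has a non-neighbour in $U-c$, and $I(a,c;U)$ holds for every such non-neighbour $a$. An *obstruction* of $B$ is a defective set $U\subseteq B$ that contains $\max B$ and whose vertices are parents of every vertex of $B\setminus U$.

These two notions do not depend on $W$.

**Lemma 2.** (The cut exposes a vertex that is not eliminable). Let $W$ be intact and let $v\in W$ have cut $(U,D)$. If $v$ is not eliminable, then either (a) $U$ is defective, or (b) $I(c,v;U)$ holds for some $c\in U-v$.

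*Proof:* Let $N=N_W(v)$ and let $c$ be the last vertex of $U$.

Suppose first that $c$ is $v$ or a child of $v$. Then $\mathrm{Fa}_W(c)\subseteq\{x\in N:x\preceq c\}=U$. Equality would mean either that $c=v$ is eliminable or that $c$ should have been deleted, so the inclusion is strict. The vertices of $U\setminus\mathrm{Fa}_W(c)$ are the non-neighbours of $c$ in $U-c$, and they are non-descendants of $c$. Now (F2) and (F3) give (a).

Otherwise let $A=\{x\in W:x\preceq c\}$, which is ancestral in $G[W]$. The blanket of $v$ in $G[A]$ is contained in $N\cap A=U$. It excludes $c$, because $c$ is not a child of $v$ and has no children in $A$. Then (F2) and (F3) give (b). ∎

**Lemma 3.** (Elimination is safe). Let $W$ be intact, let $v$ be eliminable and put $N=N_W(v)$.

(a) The vertex $v$ is adjacent to every other vertex of $N$, and it cannot be refuted.

(b) Reversing all edges out of $v$ in $G[W]$ gives a Markov equivalent DAG in which $v$ is a sink with parents $N-v$. Consequently $W-v$ is intact.

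*Proof:* Here $N=\mathrm{Fa}_W(v)\cup D$, and $D$ is the set of children of $v$ in $W$. Each vertex of $D+v$ is adjacent to every other vertex of $N$. Suppose that $I(a,b;T)$ holds with $a,b\in N$. Then $a,b$ are non-adjacent, so both are parents of $v$. The path $a\to v\leftarrow b$ must be blocked, so $v\notin T$. This proves (a).

Making $v$ a sink creates no cycle. A v-structure that is destroyed would have the form $v\to d\leftarrow x$, and one that is created would have the form $d\to v\leftarrow x$, with $d\in D$ and $x\in N$. In both forms the outer vertices are adjacent, so neither occurs. Part (b) follows from (F1) and (F3). ∎

**Lemma 4.** (Finding and transferring obstructions).

(a) Suppose that $\beta\le\kappa$ and that $U$ is an obstruction of $B$. Then probing $(U,b)$ finds an independence for some $b$ among the $\kappa+1-\operatorname{inv}(U,B\setminus U)$ largest elements of $U$.

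(b) Let $x\in B$ differ from $\max B$ and be adjacent to every other vertex of $B$. If $U$ is an obstruction of $B-x$, then $U$ or $U+x$ is an obstruction of $B$.

*Proof:* Let $c$ be the last vertex of $U$.

For (a), let $b$ be the largest element of $U$ that is not a parent of $c$, so that $b\ge c$. Each element of $U$ larger than $b$ sends a backward edge to $c$. These edges are distinct from the $\operatorname{inv}(U,B\setminus U)$ backward edges from $U$ to $B\setminus U$, so $b$ has the required rank. If $b\ne c$, then $I(c,b;U)$ holds. If $b=c$, then $I(a,b;U)$ holds for any non-neighbour $a$ of $c$ in $U-c$.

For (b), if $c\prec x$ then all vertices of $U$ are parents of $x$, so $U$ is an obstruction of $B$. If $x\prec c$, then $x$ is a parent of $c$, and $U+x$ is defective by (F4). Each $y\in B\setminus(U+x)$ satisfies $x\prec c\prec y$ and is therefore a child of $x$. So $U+x$ is an obstruction of $B$. ∎

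**Proposition 1.** (A sufficient budget gives a correct run). If $\beta\le\kappa$, the run with budget $\kappa$ returns a DAG that is Markov equivalent to $G$.

*Proof:* We maintain three properties by induction over the examinations.

(P1) The set $W$ is intact.

(P2) For each marked $B$ and each obstruction $U$ of $B$, the record contains some $I(a,b;T)$ with $a,b\in U\subseteq T$.

(P3) An examination accepts $v$ exactly when $v$ is eliminable and $j\le J$. If $v$ is not eliminable and has cut $(U,D)$, it scans only sets $B_i$ with $u_i\ge\max U$.

Properties (P1) and (P2) hold initially. Suppose that all three have held up to the current examination. We shall use the following observation. If $v$ has cut $(U,D)$, then $\max U=u_i$ for some $i\le j$, and

$$U\subseteq B_i,\qquad \max B_i\in U,\qquad \operatorname{inv}(U,B_i\setminus U)=\operatorname{inv}(U,D).$$

In case (a) of Lemma 2, $U$ is therefore an obstruction of $B_i$.

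Call a backward edge *settled* if an endpoint has left $W$ or its head is a sink of $G[W]$. A settled edge stays settled.

*Claim A. If $W$ is non-empty at the end of a completed level $J$, then at least $J+1$ backward edges are settled.*

By induction on $J$, at least $J$ are settled when the level starts. If the claim fails, exactly the same $J$ edges are settled throughout the level. Every sink then has $j\le J$, so it is accepted when examined.

Let $s$ be a sink at the end of the level. It was not accepted in the second sweep, so it had a child $h$ in $W$ when it was examined. This child was accepted later in that sweep, and hence $h<s$. The backward edge $s\to h$ is settled at the end of the level, so it was settled at the start. Both endpoints were then present, so $h$ was a sink. But then $h$ would have been accepted in the first sweep, a contradiction.

*Claim B. Including the current examination, at most $2p$ examinations are long.*

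Suppose that $v$ passes Step I, is not eliminable, and has $\operatorname{inv}(U,D)\le\kappa/2$. Then Step II refutes $v$. In case (a) of Lemma 2 this follows from Lemma 4(a). In case (b) it follows because $v$ is among the $j+1\le\kappa+1$ largest elements of $U$.

Now suppose that $v$ has two long examinations in which it is not eliminable, with cuts $(U,D)$ and later $(U',D')$. Each cut is crossed by more than $\kappa/2$ backward edges. They therefore share an edge, whose head $d$ lies in $D\cap D'$.

By (P3), the first examination ended with a refutation $I(a,b;T)$. The vertices $a,b$ are non-adjacent, so both lie in $U$, and $a\to d\leftarrow b$ is a v-structure. While $a,b,d$ are all in $W$, each of $a,b$ has a non-neighbour in its blanket, so neither is eliminable by Lemma 3(a). Since $d$ is still present at the second examination, so are $a$ and $b$. As parents of the child $d$ of $v$, they still lie in $N_W(v)$. The old record thus refutes $v$ in Step II, a contradiction.

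So each vertex has at most one long examination in which it is not eliminable. It has at most one in which it is eliminable, since that examination accepts it. This proves the claim.

Call a backward edge *dead* if it does not go from $U^*$ to $B^*\setminus U^*$ for any $B^*\subseteq W$ and any obstruction $U^*$ of $B^*$.

*Claim C. If a scan in the current examination follows $n$ earlier scans, then at least $\delta_n$ backward edges are dead.*

Set aside the earlier scans of the current examination, and the final scan of each earlier examination. These number at most $3p$. Consider any other earlier scan, of a set $B$ with $u=\max B$. Let $W',v,N,U,D$ refer to the examination that made it.

This scan was not the final one of its examination, so $u>v$. If $v$ was not eliminable, (P3) also gives $u>\max U$. One of two cases therefore applies.

*Case 1: $v$ was eliminable and $u$ is a parent of $v$.* The edge $u\to v$ is backward. It is dead because $v$ has left $W$. Different scans in this case give different edges.

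*Case 2: $u\in D$.* Let $d$ be the last vertex of $B$ and label the scan $(u,d)$. We have $d\in D$, and $(*)$ gives

$$B=\{x\in\mathrm{Fa}_{W'}(d):x\le u\}.$$

As long as $u$ and $d$ remain, the set $\{x\in\mathrm{Fa}_W(d):x\le u\}$ stays marked as $W$ shrinks. Indeed, any other element $x$ of this set is a parent of $d$, so the set lies in $N_W(x)$ and Step V transfers the mark when $x$ is accepted. Hence no label is used twice. At most $p$ labels have $u=d$.

For every other label, $u\to d$ is a backward edge. To see that it is dead, suppose that it crosses from an obstruction $U^*$ of some $B^*\subseteq W$ to $B^*\setminus U^*$. Then $U^*\subseteq\mathrm{Fa}_{W'}(d)\subseteq N$. Since $U^*$ contains $u\in D$, its last vertex lies in $D$ and is adjacent to all its other vertices. So $U^*$ is not defective, a contradiction.

Thus at least $n-4p$ scans give a dead edge, and each edge arises at most twice. This proves the claim.

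*The current examination.* By Claim B the run does not fail here. By Claim C, every obstruction $U^*$ of a set $B$ being scanned has $\operatorname{inv}(U^*,B\setminus U^*)\le\kappa-\delta_n$. Lemma 4(a) shows that each scan preserves (P2).

If $j>J$, Step I rejects. If $j\le J$ and $v$ is eliminable, Lemma 3 shows that $v$ is accepted and that (P1) is preserved. To check (P2) after Step V, let $U^*$ be an obstruction of a newly marked set $B-v$. By Lemma 4(b) and (P2) for $B$, the record contains $I(a,b;T)$ with $a,b\in U^*+v$ and $U^*\subseteq T$. Neither $a$ nor $b$ equals $v$, since $v$ is adjacent to all of $B-v$. So (P2) holds.

Finally, let $j\le J$ and suppose that $v$ is not eliminable. Let $(U,D)$ be its cut and write $\max U=u_i$. In case (a) of Lemma 2, (P2) ensures that $v$ is refuted no later than iteration $i$ of Step IV. In case (b), $v$ is refuted no later than Step III, provided that

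$$\operatorname{inv}(U,D)\le\kappa-i.$$

To prove this inequality, suppose first that no backward edge from $U$ to $D$ is settled. Claim A gives $\operatorname{inv}(U,D)\le\kappa-J\le\kappa-i$. Otherwise some $s\in D$ with $s<u_i$ is a sink of $G[W]$. The vertices $u_0,\dots,u_{i-1}$ lie in $D$ and are adjacent to $s$. They supply $i$ backward edges into $s$, none of which starts in $U$, and the inequality follows again. This establishes (P3) and completes the induction.

By Claim A and $\beta\le\kappa$, the set $W$ is empty after level $\kappa$, so the run returns $H$. Reinsert the vertices in reverse order of acceptance. Adding a sink with the same parents to two Markov equivalent DAGs preserves equivalence, by (F1). Lemma 3(b) then shows inductively that $H[W]$ is equivalent to $G[W]$ at each stage. ∎

**Proposition 2.** (Cost of a run). Whatever the value of $\beta$, a run with budget $\kappa\le p^2$ uses $O(p^2e^{\gamma\sqrt\kappa})$ tests and $p^{O(1)}e^{\gamma\sqrt\kappa}$ time.

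*Proof:* A probe uses fewer than $p$ tests, so it suffices to bound the number of probes by $O(pe^{\gamma\sqrt\kappa})$. We use Lemma 1 throughout.

There are at most $2(\kappa+1)p$ examinations. In each, Step I is one probe and Step II makes at most $(\kappa+1)^2F_0(\lfloor\kappa/2\rfloor)$ probes. Their total is $O(p(\kappa+1)^3e^{\gamma\sqrt{\kappa/2}})=O(pe^{\gamma\sqrt\kappa})$.

Step III is performed at most $2p$ times. Each time it makes at most $\sum_{i=0}^{\kappa}F_0(\kappa-i)=F_1(\kappa)=O(e^{\gamma\sqrt\kappa})$ probes.

For $0\le h\le\kappa$, exactly $4p+2(\kappa+1-h)$ integers $n\ge0$ satisfy $\kappa-\delta_n\ge h$. All scans together therefore make at most

$$\sum_{h=0}^{\kappa}q(h)(\kappa+1-h)\big(4p+2(\kappa+1-h)\big)=4pF_1(\kappa)+2F_2(\kappa)$$

probes. This is $O(pe^{\gamma\sqrt\kappa})$ because $\sqrt\kappa\le p$.

For the running time, the families $\mathcal U(B,t)$ can be listed by enumerating partitions. There are only polynomially many marked sets, and the record is searched only polynomially many times. ∎

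We can now prove the main result.

**Proposition 3.** (Oracle behaviour of SWEEP-VET). Assume (A1) and (A2). Let $G_0$ be any DAG with $m$ overlooked edges and at most $r$ reversed edges, and put $k=m+r$.

(i) Given only $G_0$, $r$ and the oracle, SWEEP-VET outputs a DAG $H$ that is Markov equivalent to $G$. It uses $O(p^2e^{\pi\sqrt{2k/3}})$ tests and $p^{O(1)}e^{\pi\sqrt{2k/3}}$ time. This holds in each of (C1), (C2) and (C3), without (A3).

(ii) In cases (C1) and (C2), if (A3) also holds, the partially directed graph representing the vetting equivalence class of $G_0\cup G$ can be computed from $H$ and $G_0$ in polynomial time, with no further tests.

*Proof:* Suppose that a run with any budget returns $H$. By (A2), adjacent vertices are never conditionally independent. When the first endpoint of a true edge is accepted, the other thus becomes its parent in $H$. So the skeleton of $H$ contains that of $G$, and $m(H)\ge m$. If the stopping condition holds, then

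$$\beta\le m+r\le m(H)+r\le\kappa,$$

and $H$ is correct by Proposition 1.

Conversely, a run with $\kappa\ge k$ returns a correct $H$. This graph has $m(H)=m$ and meets the stopping condition. The budgets used are therefore $t^2$ with $t\le\lceil\sqrt k\rceil\le p$. Summing the geometric series of bounds from Proposition 2 proves (i).

For (ii), the skeleton of $G_0\cup G$ is the union of the skeletons of $G_0$ and $H$. By (A3), the two edges of any v-structure of $G_0\cup G$ lie both in $G_0$ or both in $G$. Its v-structures are thus exactly those of $G_0$ or $H$ whose outer vertices are non-adjacent in the union. Orient these v-structures and the edges of $E_0$, and apply Meek's four rules exhaustively. Meek (14) proved that this orients precisely the edges common to all Markov equivalent DAGs containing the required edges, provided one such DAG exists. Here $G_0\cup G$ is one. ∎

The matching lower bound holds even for the easier task of detecting that the expert is wrong.

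**Proposition 4.** (The number of tests is optimal). There are constants $C,c_0>0$ with the following property. Let $k\ge1$ and $p\ge C\sqrt k\log(2k)$, and let $G_0$ be the complete DAG on $1,\dots,p$. Consider any adaptive, randomised algorithm that uses the independence oracle to distinguish, with success probability at least $2/3$, between:

(a) $G=G_0$;

(b) $G$ has no overlooked edges and at most $k$ reversed edges, and every DAG Markov equivalent to $G$ has a reversed edge.

When $G=G_0$, the algorithm makes at least $c_0\,p^2e^{\pi\sqrt{2k/3}}$ tests in expectation. This remains true if tests between sets of variables are allowed.

*Proof:* For $U\subseteq V$ and $a<b$ in $U$, order the vertices as follows: $U-b$ increasingly, then $b$, then $V\setminus U$ increasingly. Let $G_{U,a,b}$ be the complete DAG in this ordering with $a\to b$ deleted. Like every DAG, it has a Markov and faithful distribution (2). It has no overlooked edges, and its number of reversed edges is

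$$\operatorname{inv}(U,V\setminus U)+|\{x\in U:x>b\}|.$$

Its only d-separation is $I(a,b;U)$. Indeed, $a,b$ is the only non-adjacent pair. A separator must omit each vertex outside $U$, as that vertex is a common child. It must contain each $x\in U\setminus\{a,b\}$, as $x$ is a non-collider on the path $a,x,b$. The set $U\setminus\{a,b\}$ does separate them, being the parent set of $b$.

Suppose that $\operatorname{inv}(U,V\setminus U)>0$. Let $u=\max U$ and choose $y\notin U$ with $y<u$. Every equivalent DAG contains $a\to y\leftarrow b$. It also contains the reversed edge $u\to y$. This is immediate if $u=b$. Otherwise $y\to u$ would force the new v-structure $a\to u\leftarrow b$, by acyclicity.

Let $L$ count the triples $(U,a,b)$ with $\operatorname{inv}(U,V\setminus U)>0$ and at most $k$ reversed edges. Each gives an instance of (b). With the same random choices, the algorithm behaves identically on $G_0$ and $G_{U,a,b}$ until it tests $I(a,b;U)$. Under $G_0$ it must therefore make this test with probability at least $1/3$. Different triples give different tests, so it makes at least $L/3$ tests in expectation.

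To bound $L$, consider pairs $(\lambda,i)$ consisting of an integer partition and an integer $i\ge0$ with $|\lambda|+i\le k$. There are $F_1(k)\ge2k+1$ such pairs. Exactly $k+1$ have $\lambda$ empty, so at least $F_1(k)/3$ have $\lambda$ non-empty.

Put $\ell=\lfloor p/4\rfloor$. Call a pair *small* if $i$, the largest part of $\lambda$ and the number of parts are all at most $\ell$. If $k\le\ell$, every pair is small. Otherwise at most $(2k+1)F_1(k-\ell)$ pairs are not small. This follows by subtracting $\ell$ from $i$, or by deleting the largest part of $\lambda$ or of its conjugate, which has at most $k$ possible values. By Lemma 1,

$$\frac{(2k+1)F_1(k-\ell)}{F_1(k)}=O\big(k\,e^{-\gamma\ell/(2\sqrt k)}\big),$$

which is at most $1/6$ when $C$ is large enough. So at least $F_1(k)/6$ small pairs have $\lambda$ non-empty.

Take such a pair, with parts $\lambda_1\le\dots\le\lambda_n$, and any $u$ with $2\ell+2\le u\le p$. Set

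$$U=\{1,\dots,u\}\setminus\{u-\lambda_h-h+1:1\le h\le n\}.$$

Then $\max U=u$ and $\operatorname{inv}(U,V\setminus U)=|\lambda|$. Let $b$ be the $(i+1)$th largest element of $U$. There are at least $u-2\ell-1$ choices of $a<b$ in $U$, and each gives a graph with $|\lambda|+i\le k$ reversed edges. The triple $(U,a,b)$ determines $u$, $\lambda$ and $i$. Summing over $u$ gives

$$L\ge\frac{F_1(k)}6\binom{p-2\ell}{2}=\Omega\big(p^2e^{\gamma\sqrt k}\big).\qquad∎$$

An algorithm that recovers the Markov equivalence class with $r=k$ distinguishes (a) from (b). In the stated range, the worst-case number of tests needed for repair is therefore $\Theta(p^2e^{\pi\sqrt{2k/3}})$.

## 5. ADDITIONAL RESULTS FOR PC-VET

A small example explains why Proposition 3(i) targets the equivalence class of $G$ rather than that of $G_0\cup G$. Let $V=\{1,2,3\}$ and let the expert give the single edge $1\to2$. Consider two true DAGs, one with the single edge $2\to3$ and the other with the single edge $3\to2$.

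Both are in case (C2), and they give identical oracle answers. Their unions with $G_0$ are $1\to2\to3$ and $1\to2\leftarrow3$, which are not equivalent. So without (A3), no algorithm can always identify the vetting equivalence class of the union. The equivalence class of $G$ contains exactly the information that the oracle can supply.

The first of these two DAGs satisfies (A3). On it, the pseudo-code printed in Sec. 7 of the supplement to (1) stores the empty separator for the pair $1,3$. It then imposes $1\to2$ and orients $1\to2\leftarrow3$, whereas the correct union is $1\to2\to3$. That orientation step therefore needs amendment even under (A3). The construction in Proposition 3(ii) supplies one.

## 6. DISCUSSION

Reversed edges do not force learning from scratch. For any fixed $m$ and $r$, repair takes $O(p^2)$ tests, however dense the two diagrams are. Moreover, a run uses the expert only through the numbering. If a bound on $\beta$ is known, Propositions 1 and 2 apply directly, and overlooked edges that respect the numbering do not enter the bound.

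The guarantee does require $r$ to be valid. Proposition 4 shows that the cost of allowing for $r$ reversals must be paid even when the expert is right.

Our matching lower bound uses reversals, and we have not determined the best constant in the exponent when $r=0$. The order $\sqrt m$ of the exponent is still necessary there. Theorem 2 of (4) shows that $2^s-s-1$ tests are needed to identify a class with an undirected clique of size $s$. With an edgeless expert, and a true graph consisting of a clique with $m=\binom s2$ edges and isolated vertices, this is $\Omega(2^{\sqrt{2m}})$.

Like the guarantee in (1), our results concern an oracle and assume causal sufficiency and faithfulness. SWEEP-VET is deterministic, so its oracle execution consists of a fixed list of tests. With finite data, the probability of a different output is at most the sum of the error probabilities of the tests on that list. The conditioning sets can have size $p-2$, however, so a short list does not by itself imply a small sample size.

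## 7. SWEEP-VET ALGORITHM

Steps I–V are defined in Sec. 3.

```
input: expert DAG G0, bound r on reversed edges, independence oracle
number the vertices in a topological ordering of G0
for t = 0, 1, 2, ... do
    κ ← t²;  W ← V;  H ← edgeless graph on V
    clear the record, the marks, and the counts of scans and long examinations
    for J = 0, ..., κ do
        repeat twice
            for v in W, in decreasing order, do
                perform Steps I and II; on rejection go to the next v
                count one long examination
                if this count exceeds 2p, go to the next t
                perform Steps III and IV; on rejection go to the next v
                perform Step V
    if W is empty and m(H) + r ≤ κ, return H
```
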